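# Sparse Multiple Kernel Learning with Overlapping Kernels: Finite Termination and the Optimal Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many kernels an efficient algorithm must select from a large pool in order to compete with the best combination of $s$ kernels. The ranges of the kernel matrices may overlap, and we measure their dependence by a spectral gap $\lambda\in(0,1]$. Greedy selection of $d$ kernels reduces the excess loss by the geometric factor $e^{-\lambda d/s}$. We prove that no polynomial-time algorithm improves this factor in the worst case, for any $\lambda$ and any fixed ratio $d/s$, unless P = NP. We then show that bounded rank allows finite termination. For kernels of rank at most $r$, we give a deterministic polynomial-time algorithm that selects $(1+o(1))(s/\lambda)\ln r$ kernels, as $r\to\infty$, and has no excess loss at all. For large $r$, this number is optimal up to a factor $O(\ln^2(9/\lambda))$. The algorithm rests on a version of Lovász's fractional covering theorem for noncommuting subspaces.

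**Keywords:** multiple kernel learning, greedy algorithms, overlapping groups, spectral gap, hardness of approximation

## 1. Introduction

The accuracy of a kernel method depends on its kernel, and multiple kernel learning (MKL) lets the data choose a combination from a pool (Lanckriet et al., 2004; Bach et al., 2004). Every kernel in the combination must be evaluated at test time. This motivates sparse MKL, which seeks a small error with few kernels.

Jin, Yang and Mahdavi (2013) proposed to measure functional gradients in the empirical $\ell_2$ norm. They obtained an error bound that decreases geometrically in the number of selected kernels. Their analysis needs the ranges of the kernel matrices to be linearly independent, and they asked for a better measure of dependence among kernels. Independence fails as soon as two kernels share a feature, or both contain the constant function.

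In this paper we allow such overlaps. We require only that sums of the projections onto the ranges have no eigenvalue in $(0,\lambda)$. Greedy selection still converges geometrically under this condition. We ask whether its rate can be improved, and whether the number of kernels has to grow with the required accuracy.

Geometric rates for greedy selection are well known (Natarajan, 1995; Shalev-Shwartz et al., 2010; Das and Kempe, 2011; Elenberg et al., 2018). For individual features with restricted condition number $\kappa$, they are not optimal: Axiotis and Sviridenko (2021) reach any accuracy with $O(\kappa s)$ features. Lin, Mirrokni and Woodruff (2026) showed, under a small-set expansion hypothesis, that $\kappa$ cannot be replaced by a smaller power of $\kappa$. Both results concern designs whose small sets of columns are independent. Harshaw et al. (2019) proved that the greedy ratio is optimal for weakly submodular set functions, but their bound is for black-box functions.

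The closest work on overlaps is that of Jain, Rao and Dhillon (2016), who treat overlapping groups of features. The number of groups they select grows logarithmically with the inverse accuracy. Selecting features one at a time removes this dependence, but costs a factor equal to the group size $r$. A logarithmic dependence on $r$ is classical for set cover, where the subspaces are spanned by coordinates (Lovász, 1975). We obtain it for general subspaces.

**Outline of contributions.**

- We give an algorithm that matches the loss of the best $s$ kernels of rank at most $r$ using $\frac{s}{\lambda}\big(\ln r+O(\ln^{2/3}2r)\big)$ kernels (Theorem 6). This number does not depend on the accuracy, the sample size or the size of the pool. The leading constant is optimal at $\lambda=1$.
- We show that, without a restriction on the rank, $e^{-\lambda d/s}$ is exactly the best rate attainable in polynomial time, unless P = NP (Theorem 8).
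- We show that the costs of conditioning and of overlap multiply. For large $r$, even error below $1/r$ requires $\Omega\big(\frac{s\ln r}{\lambda\ln^2(9/\lambda)}\big)$ kernels, unless P = NP (Theorem 9).

Together these results identify
$$\frac{s}{\lambda}\,\min\Big\{\ln\frac1\varepsilon,\ \ln r\Big\}$$
as the number of kernels needed for relative excess loss $\varepsilon$. The first term is sharp when the rank is unrestricted. For large $r$ and $1/\varepsilon$, the minimum is sharp up to the factor $O(\ln^2(9/\lambda))$.

Section 2 defines the problem and Section 3 analyzes the greedy baseline. Section 4 presents the main algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Setting: Sparse MKL with Overlapping Kernels

Let $y\in\mathbb R^N$ be the vector of training labels and let $K_1,\dots,K_m$ be the kernel matrices. We identify a function with its values on the sample. Vectors carry the empirical inner product $\langle u,v\rangle=u^\top v/N$ and its norm $\|\cdot\|$. Statements about running time refer to rational inputs.

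Let $V_j$ be the range of $K_j$ and $P_j$ the orthogonal projection onto it. For $J\subseteq[m]$, let $V_J=\sum_{j\in J}V_j$, let $P_J$ be the projection onto $V_J$, and let $Q_J=I-P_J$. The least square loss attainable with the kernels in $J$, and with any $s\le m$ kernels, are
$$\mathcal E(J)=\|Q_Jy\|^2,\qquad \mathcal E_s=\min_{|S|\le s}\mathcal E(S).$$
This is the unregularized objective for which Jin et al. (2013) study geometric convergence. It is of interest when the ranks are below $N$, as for linear, polynomial or spline kernels on groups of variables, or for low-rank approximations of other kernels.

The **gap of order $n$**, written $\lambda(n)$, is the largest $\lambda\le1$ such that
$$\sum_{j\in J}P_j\succeq\lambda P_J\qquad\text{for all }|J|\le n. \tag{1}$$
Its reciprocal is the stable splitting constant from the theory of subspace correction (Xu, 1992). The next proposition, proved in Appendix A, relates it to familiar conditions.

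**Proposition 1.**

*(a) Condition (1) holds if and only if, for all $|J|\le n$, every $f\in V_J$ has some decomposition $f=\sum_{j\in J}f_j$ with $f_j\in V_j$ and $\sum_j\|f_j\|^2\le\|f\|^2/\lambda$.*

*(b) Suppose the diagonal entries of all $K_j$ are at most one, and $\sum_{j\in J}\|a_j\|\le\gamma\|\sum_{j\in J}K_ja_j/N\|$ whenever $|J|\le n$ and $a_j\in V_j$, where $\gamma\ge1$. Then $\lambda(n)\ge\gamma^{-2}$.*

*(c) If the $P_j$ commute, then $\lambda(m)=1$.*

*(d) Suppose each $V_j$ is spanned by a group of features, and the features in the union of any $n$ groups have a Gram matrix with condition number at most $\kappa$. Then $\lambda(n)\ge1/\kappa$, however the groups overlap.*

The hypothesis of (b) is the independence condition used by Jin et al. (2013). It controls every decomposition of $f$, whereas (1) asks for one good decomposition.

## 3. Warmup: Greedy Selection Converges Geometrically

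We score kernel $j$ at the current set $J$ by
$$g_j(J)=\|P_jQ_Jy\|^2 .$$
Up to a constant, this is the squared empirical norm of the functional gradient for the whitened kernel matrix $NP_j$. Adding $P_jQ_Jy$ to the current fit shows that
$$\mathcal E(J\cup\{j\})\le\mathcal E(J)-g_j(J). \tag{2}$$

> **Algorithm 1: Greedy$(J,n)$**
>
> Repeat $n$ times: add to $J$ an index maximizing $g_j(J)$. Return $J$.

This is a form of group orthogonal matching pursuit (Sindhwani and Lozano, 2011). The analysis in this section is the standard one (Shalev-Shwartz et al., 2010; Das and Kempe, 2011), with the observation that only nonzero eigenvalues matter.

**Lemma 2.** *If $0<\lambda\le\lambda(|J\cup S|)$, then $\sum_{j\in S}g_j(J)\ge\lambda\,(\mathcal E(J)-\mathcal E(S))$.*

**Proof.** Let $u=Q_Jy$. Since $P_ju=0$ for $j\in J$,
$$\sum_{j\in S}g_j(J)=\sum_{j\in J\cup S}\|P_ju\|^2\ge\lambda\|P_{J\cup S}u\|^2=\lambda\big(\mathcal E(J)-\mathcal E(J\cup S)\big).$$
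Finally, $\mathcal E(J\cup S)\le\mathcal E(S)$. ∎

**Theorem 3.** *If $0<\lambda\le\lambda(d+s)$, then $J=\mathrm{Greedy}(\emptyset,d)$ satisfies*
$$\mathcal E(J)-\mathcal E_s\le e^{-\lambda d/s}\big(\|y\|^2-\mathcal E_s\big).$$

**Proof.** By Lemma 2, at each step the largest score is at least $\lambda/s$ times the current excess loss. By (2), the new excess loss is at most $1-\lambda/s$ times the old one. ∎

## 4. A Finitely Terminating Algorithm for Sparse MKL

The greedy rule follows the largest part of the residual. It can therefore spend a fresh batch of kernels on each scale present in $y$. Our algorithm first selects kernels by a rule that does not see these scales.

The algorithm maintains weights $w\in\mathbb R_+^m$ with $\sum_jw_j=s$, which serve as a fractional guess of the optimal set. Define
$$X=\sum_jw_jP_j,\qquad A_J=Q_JXQ_J .$$
The matrix $A_J$ is the part of the combined kernel $X$ that $J$ leaves uncovered. Algorithm 2 makes its operator norm small. Given a level $\tau>0$, it uses the potential
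$$\Phi_\beta(J)=\operatorname{tr}\phi_\beta(A_J),\qquad \phi_\beta(t)=\frac{(t-\tau)_+}{1-\beta t},$$
defined for $\beta\ge0$ with $\beta\|A_J\|_{\rm op}<1$. The numerator ignores eigenvalues below $\tau$, and the denominator places a barrier at $1/\beta$. For $\eta\in(0,1]$, put
$$n_1=\Big\lceil\frac s\tau\ln 2r\Big\rceil,\qquad n_2=\Big\lceil\frac{4s}\tau\ln\Big(1+\frac1\eta\Big)\Big\rceil,\qquad n_3=\Big\lceil\frac{s}{\eta^2\tau}\Big\rceil .$$

> **Algorithm 2: Cover$(w)$**
>
> 1. Set $J=\emptyset$ and $\beta=0$.
> 2. Repeat $n_1$ times: add to $J$ an index minimizing $\Phi_0(J\cup\{j\})$.
> 3. Repeat $n_2$ times: increase $\beta$ by $(1-\beta\tau)/(4s)$, then add to $J$ an index minimizing $\Phi_\beta(J\cup\{j\})$.
> 4. Return $J$.

The main algorithm completes the cover greedily, then moves weight toward kernels whose scores were large after the cover. Each round starts a new set, so selected kernels do not accumulate.

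> **Algorithm 3: Sparse MKL by covering and reweighting**
>
> **Input:** $s$, $r$, $\lambda$ and $\eta\in(0,1]$.
>
> 1. Set $\tau=\lambda/(1+\eta)^4$ and $w_j=s/m$ for all $j$.
> 2. Repeat $T=\lfloor 8s\ln m/(\lambda\eta^2)\rfloor+1$ times:
>    - Compute $J=\mathrm{Cover}(w)$ and record $J'=\mathrm{Greedy}(J,n_3)$.
>    - If $g(J)\ne0$, let $\hat g_j=g_j(J)/\max_ig_i(J)$, multiply each $w_j$ by $1+\eta\hat g_j$, and rescale $w$ to have sum $s$.
> 3. Return the recorded set $\hat J$ with the smallest loss.

The update is of Winnow type (Littlestone, 1988). Using a failed rounding to improve a fractional solution goes back to Clarkson (1995) and Carr et al. (2000).

### 4.1 Convergence Analysis

The key step is the following covering lemma. It makes no assumption on the gap.

**Lemma 4.** *Let all $P_j$ have rank at most $r$, let $s\ge1$, and let $\tau,\eta\in(0,1]$. Then Algorithm 2 is well defined, and its output satisfies $|J|\le n_1+n_2$ and*
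$$\|Q_JXQ_J\|_{\rm op}\le(1+\eta)\tau .$$

Appendix B contains the proof.

**Remark.** For coordinate subspaces, the lemma says that about $(s/\tau)\ln r$ sets cover every element whose fractional coverage exceeds $(1+\eta)\tau$. This is the theorem of Lovász (1975). Covering theorems for general positive semidefinite matrices pay the logarithm of the ambient dimension (Ahlswede and Winter, 2002; Wigderson and Xiao, 2008). For rank one, the barrier method removes that logarithm (Batson et al., 2012; Boutsidis et al., 2014). Our potential combines a covering potential with a moving barrier, which reduces the cost to $\ln r$.

Once the cover is in place, greedy selection gains a large multiple of the weighted score.

**Lemma 5.** *Suppose $\|A_J\|_{\rm op}\le\bar\tau$. Let $J'=\mathrm{Greedy}(J,n)$ with $n\ge1$, and let $G=\mathcal E(J)-\mathcal E(J')$. Then*
$$\max_jg_j(J)\le G,\qquad \sum_jw_jg_j(J)\le\Big(\sqrt{\bar\tau}+\sqrt{s/n}\Big)^2G .$$

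**Proof.** The first claim follows from (2). For the second, one of the $n$ steps lowers the loss by at most $G/n$. Let $u'$ be the residual just before that step, and let $u=Q_Jy$. By (2),
$$\langle u',Xu'\rangle\le s\max_j\|P_ju'\|^2\le sG/n .$$
The vector $u-u'$ is orthogonal to $V_J$, and $\|u-u'\|^2=\|u\|^2-\|u'\|^2\le G$. Hence $\langle u-u',X(u-u')\rangle\le\bar\tau G$. The triangle inequality gives $\|X^{1/2}u\|\le\sqrt{sG/n}+\sqrt{\bar\tau G}$. Since $\|X^{1/2}u\|^2=\sum_jw_jg_j(J)$, the claim follows. ∎

**Theorem 6.** *Let all kernel matrices have rank at most $r$, and let*
$$d=n_1+n_2+n_3\le\frac{(1+\eta)^4s}{\lambda}\Big(\ln2r+4\ln\big(1+\tfrac1\eta\big)+\frac1{\eta^2}\Big)+3 .$$
*If $0<\lambda\le\lambda(d+s)$, then for every $y$ Algorithm 3 returns a set with*
$$|\hat J|\le d\qquad\text{and}\qquad\mathcal E(\hat J)\le\mathcal E_s .$$
*Its running time is polynomial in the input size, $1/\lambda$ and $1/\eta$. With $\eta=1/\lceil\ln^{1/3}2r\rceil$,*
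$$d\le\frac s\lambda\Big(\ln r+O(\ln^{2/3}2r)\Big).$$

**Proof.** Fix $S$ with $|S|=s$ and $\mathcal E(S)=\mathcal E_s$. Suppose that every recorded set has loss greater than $\mathcal E_s$.

Consider one round, and write $g=g(J)$ and $G=\mathcal E(J)-\mathcal E(J')$. Lemma 2 gives
$$\sum_{j\in S}g_j\ge\lambda(\mathcal E(J)-\mathcal E_s)>\lambda G ,$$
so $g\neq0$. Lemmas 4 and 5 give $\max_jg_j\le G$ and
$$\sum_jw_jg_j\le\big(\sqrt{(1+\eta)\tau}+\eta\sqrt\tau\big)^2G\le(1+\eta)^3\tau G=\frac{\lambda G}{1+\eta}.$$
Thus $b=\sum_{j\in S}\hat g_j$ satisfies $b>\lambda$ and $\sum_jw_j\hat g_j<b/(1+\eta)$.

Now follow $\Psi=\sum_{j\in S}\ln w_j$. The rescaling divides $w$ by $1+\frac\eta s\sum_jw_j\hat g_j$. Using $\ln(1+\eta z)\ge z\ln(1+\eta)$ on $[0,1]$, the round increases $\Psi$ by at least
$$b\ln(1+\eta)-\eta\sum_jw_j\hat g_j\ \ge\ b\Big(\ln(1+\eta)-\frac\eta{1+\eta}\Big)\ \ge\ \frac{\lambda\eta^2}{8}.$$
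The last step uses $-\ln(1-z)-z\ge z^2/2$ with $z=\eta/(1+\eta)$.

Initially $\Psi\ge-s\ln m$, so $\Psi>0$ after $T$ rounds. But $\sum_{j\in S}w_j\le s$, which forces $\Psi\le0$ by the inequality of arithmetic and geometric means. This contradiction proves the guarantee. The running time is verified at the end of Appendix B. ∎

**Remark.** First, set cover with sets of size at most $r$ is the case of coordinate subspaces and $y=\mathbf 1$, where $\lambda=1$. It is NP-hard to approximate within $\ln r-O(\ln\ln r)$ (Trevisan, 2001), so the leading constant cannot be lowered. Second, for $r=1$ the theorem gives $O(s/\lambda)$ features even when the design has exact collinearities. Third, in the setting of Proposition 1(d) it gives $O(\kappa s\ln2r)$ groups, compared with $O(\kappa sr)$ from selecting individual features.

### 4.2 Prediction Error Bound

Since there is no optimization error, the usual argument for least squares gives an oracle inequality at the design points.

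**Theorem 7.** *Assume the conditions of Theorem 6. Let $y=f_0+\xi$, where $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries. Put $\hat f=P_{\hat J}y$ and $n=d+s$. With probability at least $1-\delta$,*
$$\|\hat f-f_0\|\le\min_{|S|\le s}\|Q_Sf_0\|+\frac{2\sigma}{\sqrt N}\Big(\sqrt{nr}+\sqrt{2n\ln m+2\ln(1/\delta)}\Big).$$

**Proof.** Fix $|S|\le s$ and let $f=P_Sf_0$. Put $a=\|\hat f-f_0\|$, $b=\|f-f_0\|$ and $Z=\max_{|J|\le n}\|P_J\xi\|$. Theorem 6 gives $\|y-\hat f\|\le\|y-f\|$. Expanding, and using $\hat f-f\in V_{\hat J\cup S}$, we get
$$a^2\le b^2+2\langle\xi,\hat f-f\rangle\le b^2+2Z(a+b).$$
Hence $a\le b+2Z$. By Gaussian concentration, each $\sqrt N\|P_J\xi\|$ exceeds $\sigma(\sqrt{nr}+t)$ with probability at most $e^{-t^2/2}$. A union bound over at most $m^n$ nonempty sets finishes the proof. ∎

**Remark.** If $f_0$ uses $s$ kernels, the squared error is of order $\sigma^2\frac{s\ln 2r}{\lambda}\cdot\frac{r+\ln m}{N}$, however large $f_0$ is.

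## 5. Lower Bounds for Sparse MKL

The hard instances in this section satisfy (1) for sets of every size. They have $y=\mathbf 1$, so that $\|y\|=1$. Any other labels in $\{-1,+1\}$ can be obtained by conjugating the kernel matrices with a diagonal sign matrix.

**Theorem 8.** *Fix $\lambda\in(0,1]$, $L>0$ and $\varepsilon>0$. Given $s$ and a pool with $\lambda(m)\ge\lambda$, it is NP-hard to distinguish between*

- *$\mathcal E_s=0$, and*
- *$\mathcal E(J)\ge e^{-\lambda L}-\varepsilon$ for all $|J|\le Ls$.*

**Theorem 9.** *Fix $\lambda\in(0,1]$ and any $r$ that is sufficiently large in terms of $\lambda$. Given $s$ and a pool with ranks at most $r$ and $\lambda(m)\ge\lambda$, it is NP-hard to distinguish between*

- *$\mathcal E_s=0$, and*
- *$\mathcal E(J)\ge1/r$ for all $|J|\le\dfrac{s\ln r}{24\,\lambda\ln^2(9/\lambda)}$.*

**Remark.** The loss of a given set can be computed exactly, so both theorems apply to algorithms that search for $J$. In particular, Theorem 8 matches Theorem 3 for every fixed ratio $d/s$, including the constant in the exponent.

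We follow the scheme of the set cover reductions of Lund and Yannakakis (1994) and Feige (1998); see also Barman et al. (2021). The new ingredient replaces their partition systems by tensor products of nonorthogonal vectors.

A **$(k,\Gamma)$-system** consists of a finite set $\Omega$ and subspaces $Y_{i,b}\subseteq\mathbb R^\Omega$ with rational bases, indexed by $(i,b)\in[k]\times\Gamma$, such that
$$\mathbf 1\in Y_{1,b}+\dots+Y_{k,b}\qquad\text{for every }b\in\Gamma .$$
We regard it as a small pool with target $\mathbf 1$. Its loss on $\mathcal I\subseteq[k]\times\Gamma$ is written $e(\mathcal I)$, and its gap refers to sets of every size. We call $\mathcal I$ **scattered** if no symbol $b$ occurs in it twice.

**Lemma 10.** *There is an absolute constant $C$ with the following property. Fix $k\ge2$, $L>0$ and $\zeta\in(0,1)$, and put $D=(k(L+1)/\zeta)^C$. There is an alphabet $\Gamma$ with $|\Gamma|\le D$ such that every fixed $(k,\Gamma)$-system with gap at least $\lambda$ yields a polynomial-time reduction from SAT. The reduction outputs an integer $s$ and a pool with $y=\mathbf 1$, $\lambda(m)\ge\lambda$ and ranks at most $D^k|\Omega|$, and:*

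*(i) if the formula is satisfiable, then $\mathcal E_s=0$;*

*(ii) otherwise, for every $|J|\le Ls$ there is a random set $\mathcal I\subseteq[k]\times\Gamma$ with*
$$\mathcal E(J)=\mathbb E\,e(\mathcal I),\qquad\mathbb E|\mathcal I|\le Lk,\qquad\Pr(\mathcal I\text{ is not scattered})\le\zeta .$$

The proof is in Appendix C. It remains to build systems on which scattered sets have large loss.

Fix integers $k\ge2$ and $M,p\ge1$, and a rational $\theta\ge1$. In $\mathbb R^{[k]\times[M]}$, with coordinate vectors $\mathbf e_{i,c}$, define the **cell** vectors
$$\psi_{i,c}=\mathbf 1+\theta\Big(k\,\mathbf e_{i,c}-\sum_{i'=1}^k\mathbf e_{i',c}\Big).$$
The **product system** has $\Omega=([k]\times[M])^p$ and alphabet $[p]\times[M]$. The subspace $Y_{i,(q,c)}$ is the $p$-fold tensor product whose $q$th factor is the line through $\psi_{i,c}$ and whose other factors are the whole space. This is a system because $\sum_i\psi_{i,c}=k\mathbf 1$. We say that $\mathcal I$ **completes** a symbol $b$ if it contains $[k]\times\{b\}$.

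**Lemma 11.**

*(a) If $M=1$, the product system has gap at least $\theta^{-2}$. Every scattered set has $e(\mathcal I)=(1-\rho)^{|\mathcal I|}$, where $\rho=1/(1+\theta^2(k-1))$.*

*(b) If $M=\theta^2$, the product system has gap at least $1/(Mk)$. Every set that completes no symbol has $e(\mathcal I)\ge(Mk)^{-p}$.*

The proof is in Appendix D.

**Proof of Theorem 8.** We may assume $\varepsilon<1$. Since $(1-\rho)^{Lk}\to e^{-L/\theta^2}$ as $k\to\infty$, we can choose a rational $\theta\in[1,\lambda^{-1/2}]$ and $k\ge2$ with $(1-\rho)^{Lk}\ge e^{-\lambda L}-\varepsilon/2$.

Apply Lemma 10 with $\zeta=\varepsilon/2$ to the product system with $M=1$ and $p=|\Gamma|$, identifying its alphabet with $\Gamma$. Its gap is at least $\lambda$. For an unsatisfiable formula and $|J|\le Ls$, Lemma 11(a) and Jensen's inequality give
$$\mathcal E(J)\ge\mathbb E(1-\rho)^{|\mathcal I|}-\frac\varepsilon2\ge(1-\rho)^{Lk}-\frac\varepsilon2\ge e^{-\lambda L}-\varepsilon .\qquad∎$$

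This construction spends one tensor factor on each symbol, which makes the ranks large. To prove Theorem 9, we let $M$ symbols share a factor and hash $\Gamma$ into the alphabet $[p]\times[M]$. For a map $h$ on $\Gamma$, write $h(\mathcal I)=\{(i,h(b)):(i,b)\in \mathcal I\}$.

**Lemma 12.** *Suppose $k\ge2$ and $2^k\ge2M$. There is a list $\mathcal H$ of $\lceil e^pk|\Gamma|\rceil$ maps $\Gamma\to[p]\times[M]$ with the following property. For every scattered $\mathcal I$ with $|\mathcal I|\le kpM/2$, there is an $h\in\mathcal H$ such that $h(\mathcal I)$ completes no symbol.*

The proof is in Appendix E.

**Proof of Theorem 9.** Let $\kappa=1/\lambda$ and choose
$$k=\lceil\log_24\kappa\rceil,\quad\theta=\max\big\{1,\lfloor\sqrt{\kappa/k}\rfloor\big\},\quad M=\theta^2,\quad p=\Big\lfloor\frac{\ln r}{\ln(3Mk)}\Big\rfloor,\quad L=\frac{pM}4 .$$
Then $\kappa/(4k)\le M\le\kappa$, $2^k\ge2M$ and $Mk\le3\kappa$. The product system has gap at least $\lambda$. Indeed, if $M=1$ its gap is one by Lemma 11(a), and otherwise $Mk\le\kappa$ and Lemma 11(b) applies.

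Take $\Gamma$ and $D$ from Lemma 10 with $\zeta=1/4$, and take $\mathcal H$ from Lemma 12. Define a $(k,\Gamma)$-system on $\Omega=\mathcal H\times([k]\times[M])^p$ by assigning to $(i,b)$ the subspace $\bigoplus_{h\in\mathcal H}Y_{i,h(b)}$. Repeating subspaces and taking direct sums preserve (1), so its gap is at least $\lambda$. Its loss on $\mathcal I$ is the average over $h$ of the loss of the product system on $h(\mathcal I)$. By Lemmas 11(b) and 12, every scattered $\mathcal I$ with $|\mathcal I|\le2Lk$ therefore has
$$e(\mathcal I)\ge\frac{(Mk)^{-p}}{|\mathcal H|}=\frac1{|\Omega|}.$$

In case (ii) of Lemma 10, Markov's inequality shows that $\mathcal I$ is such a set with probability at least $1/4$. Hence $\mathcal E(J)\ge1/(4|\Omega|)$ for all $|J|\le Ls$.

For fixed $\lambda$, both $D^k$ and $|\Gamma|$ are bounded by polynomials in $p$. So for large $r$,
$$4D^k|\Omega|\le p^{O(1)}(eMk)^p\le(3Mk)^p\le r .$$
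This bounds the ranks by $r$ and gives $\mathcal E(J)\ge1/r$. Finally, $k\le\ln(9\kappa)/\ln2$ and $3Mk\le9\kappa$, so for large $r$,
$$L\ge\frac{\kappa}{16k}\cdot\frac{0.99\ln r}{\ln9\kappa}\ge\frac{\kappa\ln r}{24\ln^2 9\kappa}.\qquad∎$$

## 6. Conclusion

For overlapping kernels with gap $\lambda$, greedy selection attains the best geometric rate available in polynomial time, unless P = NP. For kernels of rank at most $r$, covering and reweighting removes the excess loss with about $(s/\lambda)\ln r$ kernels. We have not closed the factor of order $\ln^2(9/\lambda)$ between Theorems 6 and 9, and we do not know which bound is closer to the truth. It would also be useful to extend the algorithm to regularized losses, with an effective dimension in place of the rank.

## Appendix A. [Proof of Proposition 1]

(a) The summation map $H:\bigoplus_{j\in J}V_j\to V_J$ is onto, and $HH^*=\sum_{j\in J}P_j$ on $V_J$. The least squared norm of a preimage of $f$ is $\langle f,(HH^*)^{-1}f\rangle$. This is at most $\|f\|^2/\lambda$ for all $f$ exactly when $HH^*\succeq\lambda I$ on $V_J$.

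(b) Each $f_j\in V_j$ equals $K_ja_j/N$ for some $a_j\in V_j$. Since $\operatorname{tr}K_j\le N$, we have $\|f_j\|\le\|a_j\|$. Hence $\sum_j\|f_j\|^2\le\gamma^2\|\sum_jf_j\|^2$, and (a) applies.

(c) A sum of commuting projections has integer eigenvalues.

(d) Expand $f\in V_J$ in the features of the union, with coefficient vector $\alpha$. Assign each feature to one group in $J$ that contains it. The resulting decomposition has $\sum_j\|f_j\|^2\le\mu_{\max}\sum_l\alpha_l^2\le(\mu_{\max}/\mu_{\min})\|f\|^2$, where $\mu_{\max}$ and $\mu_{\min}$ are the extreme eigenvalues of the Gram matrix. ∎

## Appendix B. [Proof of Lemma 4]

**One step.** Fix $J$ and $\beta\ge0$ with $\beta\tau<1$ and $\beta\|A_J\|_{\rm op}<1$. Write
$$A=A_J,\qquad R=(I-\beta A)^{-1},\qquad F=\phi_\beta(A),\qquad B_j=Q_JP_jQ_J .$$
The matrices $A,R,F$ commute and are positive semidefinite. Also $0\preceq B_j\preceq I$ and $\sum_jw_jB_j=A$. Let $\Delta_j=\Phi_\beta(J)-\Phi_\beta(J\cup\{j\})$. We claim that
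$$\max_j\Delta_j\ge\frac{(1-\beta\tau)\operatorname{tr}(ARF)}{s+\beta\operatorname{tr}(AF)}. \tag{3}$$

Fix $j$ and let $Q'=Q_{J\cup\{j\}}$. Then $A'=A_{J\cup\{j\}}$ equals $Q'AQ'$. So $\|A'\|_{\rm op}\le\|A\|_{\rm op}$, and $\Delta_j$ is defined.

Let $v_l$ be orthonormal eigenvectors of $A'$ for its eigenvalues $t_l>\tau$. They lie in the range of $Q'$. Hence they are orthogonal to $Q_JV_j$, which is the range of $B_j$, and $\langle v_l,Av_{l'}\rangle=t_l\delta_{ll'}$. It follows that the vectors
$$z_l=\frac{R^{-1/2}v_l}{\sqrt{1-\beta t_l}}$$
are orthonormal and orthogonal to $R^{1/2}Q_JV_j$. Let $\Pi_j$ be the projection onto this last subspace. Since $R(A-\tau I)\preceq F$ and $F\succeq0$,
$$\Phi_\beta(J\cup\{j\})=\sum_l\langle z_l,R(A-\tau I)z_l\rangle\le\sum_l\langle z_l,Fz_l\rangle\le\operatorname{tr}\big((I-\Pi_j)F\big).$$
Thus $\Delta_j\ge\operatorname{tr}(\Pi_jF)$.

For each eigenvalue $t$ of $A$ we have
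$$\frac1{1-\beta t}\le\frac{1+\beta\phi_\beta(t)}{1-\beta\tau},$$
with equality if $t\ge\tau$. Therefore $R\preceq(I+\beta F)/(1-\beta\tau)$, and
$$\|R^{1/2}B_jR^{1/2}\|_{\rm op}=\|B_j^{1/2}RB_j^{1/2}\|_{\rm op}\le\omega_j:=\frac{1+\beta\operatorname{tr}(B_jF)}{1-\beta\tau}.$$
The matrix $R^{1/2}B_jR^{1/2}$ has the same range as $\Pi_j$, so it is at most $\omega_j\Pi_j$. This yields $\omega_j\Delta_j\ge\operatorname{tr}(B_jRF)$. Multiplying by $w_j$ and summing over $j$ proves (3).

**The first loop.** For $\beta=0$, inequality (3) gives a decrease of at least $\operatorname{tr}(AF)/s\ge(\tau/s)\Phi_0(J)$. Initially $\Phi_0\le\operatorname{tr}X\le rs$. After $n_1$ steps, $\Phi_0(J)\le s/2$.

**The second loop.** Suppose that at the start of a step
$$\beta\tau<1,\qquad\beta\|A\|_{\rm op}<1,\qquad\Phi_\beta(J)\le s .$$
We show that the step preserves the first two conditions and does not increase the potential.

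Let $\nu=(1-\beta\tau)/(4s)$ and $\beta'=\beta+\nu$. Since $\tau\le1\le s$,
$$1-\beta'\tau=(1-\beta\tau)\Big(1-\frac\tau{4s}\Big)\ge\frac34(1-\beta\tau)>0. \tag{4}$$
Every eigenvalue $t>\tau$ of $A$ satisfies
$$(1-\beta\tau)\,t=(\phi_\beta(t)+\tau)(1-\beta t)\le2s(1-\beta t). \tag{5}$$
So $\nu t\le(1-\beta t)/2$, which gives $1-\beta't\ge(1-\beta t)/2$. Together with (4), this shows that $\beta'\|A\|_{\rm op}<1$ and $\Phi_{\beta'}(J)\le2s$.

Let $R'$ and $F'$ denote $R$ and $F$ at $\beta'$. The identity
$$\phi_{\beta'}(t)-\phi_\beta(t)=\frac{\nu t}{1-\beta't}\,\phi_\beta(t)$$
and the inequality $\phi_\beta\le\phi_{\beta'}$ show that moving the barrier raises the potential by at most $\nu\operatorname{tr}(AR'F')$.

Now apply (3) at $\beta'$, using (4) and $\beta'\operatorname{tr}(AF')\le\operatorname{tr}F'\le2s$. The added kernel lowers the potential by at least
$$\frac{\frac34(1-\beta\tau)}{3s}\operatorname{tr}(AR'F')=\nu\operatorname{tr}(AR'F').$$
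This cancels the increase, so all three conditions hold after the step.

By (4), after $n_2$ steps we have $1-\beta\tau\le\eta/(1+\eta)$. Therefore $\|A_J\|_{\rm op}<1/\beta\le(1+\eta)\tau$. ∎

**Running time of Algorithm 3.** Each projection $Q_J$ and each score vector is rational, with bit length polynomial in the input size. The weights are normalized products of at most $T$ such numbers, and $\beta$ is given by the recursion (4). So they also have polynomial bit length.

Only the potentials are irrational, and it suffices to compute them to within $s/(4(n_1+n_2))$. The resulting choices add at most $s/2$ to the potential over a run of Algorithm 2, so the condition $\Phi_\beta\le s$ is retained. At the start of each step, $1-\beta\tau\ge\eta^2/4$. By (4) and (5), the denominators in the potentials are then at least $\eta^2\tau/(16s)$. Hence eigenvalues are needed only to polynomially many bits.

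## Appendix C. [Proof of Lemma 10]

A Label Cover instance is a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; Feige, 1998).

> There is an absolute constant $C_0$ such that, for every $\delta\in(0,1/2]$, SAT reduces in polynomial time to Label Cover with the following properties. The alphabets depend only on $\delta$, and their sizes and all degrees are at most $\delta^{-C_0}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.

Put $\ell=2k(L+1)/\zeta$ and $\delta=\zeta/(k\ell)^2$. Then $\delta^{-C_0}\le D$ with $C=6C_0$.

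**The pool.** A *test* is a tuple $t=(v,u_1,\dots,u_k)$, where $v\in\mathcal V$ and the $u_i$ are neighbors of $v$, with repetitions allowed. The sample contains one copy of $\Omega$ for each test, and $y=\mathbf 1$.

There is one kernel for each $(i,u,a)\in[k]\times\mathcal U\times\Sigma$. Its range is the direct sum, over the tests with $u_i=u$, of the subspace $Y_{i,\pi_{uv}(a)}$ in the copy of $\mathbb R^\Omega$ belonging to that test. Its kernel matrix is the projection onto this range. This matrix is rational, has diagonal entries at most one, and has rank at most $D^k|\Omega|$. Set $s=k|\mathcal U|$.

For a set $J$ of kernels, define
$$\Lambda_i(u)=\{a:(i,u,a)\in J\},\qquad \mathcal I_t=\{(i,\pi_{u_iv}(a)):i\in[k],\ a\in\Lambda_i(u_i)\}.$$
All projections are block diagonal, and the block of $V_J$ at $t$ is the sum of the subspaces indexed by $\mathcal I_t$. The block of $\sum_{j\in J}P_j$ contains each of their projections at least once, so $\lambda(m)\ge\lambda$. Moreover, $\mathcal E(J)=\mathbb E\,e(\mathcal I_t)$ for a uniformly random test $t$.

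**Case (i).** Take a labeling $(a_u,b_v)$ that satisfies all edges, and select the $s$ kernels $(i,u,a_u)$. Then $\mathcal I_t=[k]\times\{b_v\}$ for every test, so the loss is zero.

**Case (ii).** Let $|J|\le Ls$. By biregularity, each $u_i$ is uniform on $\mathcal U$. The load $\sum_i|\Lambda_i(u_i)|$ therefore has mean $|J|/|\mathcal U|\le Lk$. This bounds $\mathbb E|\mathcal I_t|$. It also shows that the load exceeds $\ell$ with probability at most $\zeta/2$.

Fix $i\ne i'$. Let $q$ be the probability that $\Lambda_i(u_i)$ and $\Lambda_{i'}(u_{i'})$ both have size at most $\ell$ and their images in $\Gamma$ intersect. Define a random labeling as follows, with independent choices, using an arbitrary label whenever a list is empty.

- Each $u$ takes a uniform element of $\Lambda_i(u)$.
- Each $v$ draws a uniform neighbor $u'$ and a uniform $a'\in\Lambda_{i'}(u')$, and takes $\pi_{u'v}(a')$.

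For a uniform edge $uv$, the triple $(v,u,u')$ has the law of $(v,u_i,u_{i'})$. So the expected fraction of satisfied edges is at least $q/\ell^2$, which gives $q\le\ell^2\delta$.

If $\mathcal I_t$ is not scattered, then either the load exceeds $\ell$ or the event above occurs for some pair $i\neq i'$. The total probability is at most $\zeta/2+\binom k2\ell^2\delta\le\zeta$. ∎

## Appendix D. [Proof of Lemma 11]

**Reduction to one cell.** Given $\mathcal I$, let $H_q$ be the sum of the projections onto the lines through $\psi_{i,c}$, over $(i,(q,c))\in\mathcal I$. The sum of the projections in the product system is
$$\sum_{q=1}^pI\otimes\dots\otimes H_q\otimes\dots\otimes I .$$
Each of its eigenvalues is a sum of one eigenvalue from each $H_q$. Hence a lower bound on the gap of a cell also holds for the product. Its null space is the tensor product of the null spaces of the $H_q$, and the target is $\mathbf 1\otimes\dots\otimes\mathbf 1$. So $e(\mathcal I)$ is the product of the losses in the $p$ cells. It suffices to treat $p=1$.

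The inner products in a cell are
$$\langle\psi_{i,c},\mathbf 1\rangle=1,\qquad\langle\psi_{i,c},\psi_{i',c'}\rangle=1+\frac{\theta^2}M\,\delta_{cc'}(k\delta_{ii'}-1).$$
For $f=\sum\alpha_{i,c}\psi_{i,c}$ with $\alpha$ supported on $\mathcal I$, put
$$\mu_c=\sum_i\alpha_{i,c},\qquad\mu=\sum_c\mu_c,\qquad W_c=k\sum_i\alpha_{i,c}^2-\mu_c^2\ge0 .$$
Then
$$\|f\|^2=\mu^2+\frac{\theta^2}M\sum_cW_c,\qquad\|\mathbf 1-f\|^2=(1-\mu)^2+\frac{\theta^2}M\sum_cW_c. \tag{6}$$

**(a)** For $M=1$, equation (6) gives $\|f\|^2\ge\mu^2+W_1=k\sum_i\alpha_{i,1}^2$. Also $\|\psi_{i,1}\|^2=1/\rho\le\theta^2k$. So the gap is at least $\theta^{-2}$ by Proposition 1(a). A scattered set has at most one vector in each cell, and a single vector leaves loss $1-\rho$.

**(b)** Now $\theta^2/M=1$ and $\|\psi_{i,c}\|^2=k$. If $c$ is not completed, at most $k-1$ of the $\alpha_{i,c}$ are nonzero. Cauchy–Schwarz then gives $\mu_c^2\le(k-1)\sum_i\alpha_{i,c}^2$, so $W_c\ge\sum_i\alpha_{i,c}^2$ and
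$$\mu_c^2\le(k-1)W_c. \tag{7}$$
If no symbol is completed, then $\mu^2\le M(k-1)\sum_cW_c$. By (6),
$$\|\mathbf 1-f\|^2\ge(1-\mu)^2+\frac{\mu^2}{M(k-1)}\ge\frac1{1+M(k-1)}\ge\frac1{Mk}.$$

For the gap, part (a) handles $M=1$, so let $M\ge2$. By Proposition 1(a), we need coefficients representing $f$ for which
$$\sum_{i,c}\|\alpha_{i,c}\psi_{i,c}\|^2=\sum_c(W_c+\mu_c^2)$$
is at most $Mk\|f\|^2$. If no symbol is completed, (7) bounds this sum by $k\|f\|^2$.

Otherwise fix a completed symbol $c_0$. The vector $\sum_i\psi_{i,c}=k\mathbf 1$ does not depend on $c$. We can therefore transfer constants among the coefficients of completed symbols, without changing $f$, until $\mu_c=0$ for every completed $c\ne c_0$. Then (7) holds for all $c\neq c_0$, and Cauchy–Schwarz gives
$$\mu_{c_0}^2\le\Big(|\mu|+\sum_{c\ne c_0}\sqrt{(k-1)W_c}\Big)^2\le\big(1+(M-1)(k-1)\big)\|f\|^2 .$$
The remaining terms sum to at most $k\sum_cW_c\le k\|f\|^2$. The total is at most $(Mk-M+2)\|f\|^2\le Mk\|f\|^2$. ∎

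## Appendix E. [Proof of Lemma 12]

Fix a scattered $\mathcal I$ with $|\mathcal I|\le kpM/2$, and let $h$ be a uniformly random map. Let $m_i$ be the number of elements of $\mathcal I$ with first coordinate $i$, and put $q_i=m_i/(pM)$. By symmetry we may assume that $q_k$ is the largest. The $q_i$ have average at most $1/2$, so
$$\prod_{i<k}q_i\le\frac12,\qquad\prod_{i\le k}q_i\le2^{-k}.$$

Since $\mathcal I$ is scattered, its elements are hashed independently. Let $Z$ be the fraction of symbols in $[p]\times[M]$ that receive each of the indices $1,\dots,k-1$. Then $\mathbb EZ\le\prod_{i<k}q_i$. No symbol is completed if the $m_k$ remaining elements avoid these symbols. By Jensen's inequality and the bound $1-z\ge e^{-2z}$ on $[0,1/2]$, this has probability
$$\mathbb E(1-Z)^{m_k}\ge(1-\mathbb EZ)^{m_k}\ge\exp\Big(-2pM\prod_{i\le k}q_i\Big)\ge e^{-p}.$$

Draw $\lceil e^pk|\Gamma|\rceil$ independent maps. They all fail for $\mathcal I$ with probability at most $e^{-k|\Gamma|}$. There are at most $2^{k|\Gamma|}$ sets $\mathcal I$, so some list works for all of them. The list does not depend on the formula, and the reduction remains deterministic. ∎
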